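# ON THE STRONG APPROXIMATION OF SOLUTIONS FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES WITH FINITELY MANY CRITERIA AND A STRONGLY MONOTONE UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vector variational inequality posed on the solution set of a monotone mixed vector variational inequality in a reflexive Banach space. Both operators are upper hemicontinuous, the upper level operator is strongly monotone and locally bounded, and the dual of the ordering cone has finite dimension. The convergence theorem of Chadli and Mohapatra requires this dimension to be one; in higher dimension the constraint set need not be convex. We propose an algorithm whose iterates approach the solution set in norm whenever a solution exists. The whole sequence converges strongly to a solution if a tolerance tends to zero slowly enough. Explicit parameters suffice if the solution is unique, if the constraint set is convex, if the lower level is strongly monotone, or if it is finite dimensional and semialgebraic. We also prove that no deterministic black-box method converges to a solution of every solvable problem with two criteria, and that with infinitely many criteria no such method can always approach the solution set.

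**Keywords.** Bilevel vector variational inequalities; $C$-monotone operators; Nonconvex constraint sets; Auxiliary principle; Strong convergence.

## 1. INTRODUCTION

Vector variational inequalities were introduced by Giannessi [12] and have become a standard way of expressing optimality with respect to several criteria. Their weak solution sets are unions of solution sets of scalar problems; see Lee, Kim, Lee and Yen [13]. Such a union is usually not convex, even for monotone data.

In a bilevel problem, this union is the constraint set of a second variational inequality. With one criterion the constraint set is convex, and the theory is well developed. Browder [4] obtained strong convergence by regularization, and Cabot [5] combined regularization with proximal steps. For recent results, see Boţ, Chenchene, Csetnek and Hulett [3] and Cortild, Marschner and Staudigl [9]. With several criteria, most of the work concerns a scalar objective over a Pareto set. Yamamoto [19] surveyed global methods in finite dimension (see also [18]), and Bonnel and Morgan [2] gave a penalty approach. Roy, So and Ma [17] computed stationary points for smooth strongly convex criteria.

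Chadli, Ansari and Al-Homidan [6] treated equilibrium problems with vector data at both levels by regularization and an auxiliary principle. Chadli and Mohapatra [7] developed this approach for variational inequalities. Their main result [7, Theorem 4.2] asserts the strong convergence of a regularized proximal method. Its assumption on the cone, however, forces the dual cone to be a ray, so the problem has only one criterion. Their existence results allow general cones, under a pseudomonotonicity condition which makes the constraint set convex (Remark 2.1).

In this paper, we prove a convergence theorem for every solid cone whose dual is finite dimensional. We assume no pseudomonotonicity of this kind, no convexity or boundedness of the constraint set, and no Lipschitz continuity. We keep the monotonicity and semicontinuity conditions of [7, Theorem 4.2], and we ask that the upper level operator be locally bounded. Solvability alone then implies that our iterates approach the solution set in norm. With a sufficiently slow tolerance, the algorithm recovers the entire solution set in the Hausdorff metric, and its iterates converge strongly to one solution. To our knowledge, these conclusions are new for nonconvex constraint sets even in finite dimension. The method of [7] does not have these properties: it can miss all solutions of an affine problem with two criteria (Example 4.1).

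We use scalarization [13], regularization [4] and a variant of Cohen's auxiliary principle [8]. The main new ingredient is a merit function computed from finitely many scalar monotone problems. It tends to zero along suitable approximations of each solution, and its convergence to zero forces compactness in norm.

Section 2 states the problem and collects preliminary facts. Section 3 constructs the merit function and derives a necessary and sufficient condition for solvability. Section 4 contains the algorithm and the main result, Theorem 4.1. Section 5 shows that two of its restrictions cannot be removed by any deterministic black-box method.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $X$ be a real reflexive Banach space and let $K\subset X$ be nonempty, closed and convex. Let $Z$ be a real Banach space and $C\ne Z$ a convex cone with nonempty interior. Given $F,G:K\to\mathcal L(X,Z)$ and $\varphi:K\to Z$, let $\mathbb S$ be the set of all $x\in K$ such that
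$$h(x,y):=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}C\quad\text{for all }y\in K.\tag{2.1}$$
The bilevel problem is to find $x^*\in\mathbb S$ such that
$$\langle G(x^*),y-x^*\rangle\notin-\operatorname{int}C\quad\text{for all }y\in\mathbb S.\tag{2.2}$$
Its solution set is denoted by $\Omega$.

Fix $\mathbf b\in\operatorname{int}C$ and put $B=\{\lambda\in C^*:\langle\lambda,\mathbf b\rangle=1\}$, where $C^*$ is the positive dual cone. The set $B$ is nonempty, convex and weak\* compact. By separation, $z\in-\operatorname{int}C$ if and only if $\langle\lambda,z\rangle<0$ for all $\lambda\in B$. A subscript $\lambda$ denotes composition with $\lambda$, as in $F_\lambda(x)\in X^*$, $\varphi_\lambda$ and $h_\lambda$. For $l\in\mathcal L(X,Z)$, we write $|l|=\sup_{\lambda\in B}\|l_\lambda\|$.

**Definition 2.1.** In the following conditions, $x,y\in K$, $t\in[0,1]$ and $\eta>0$ are arbitrary.

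- $F$ is *$C$-monotone* if $\langle F(x)-F(y),x-y\rangle\in C$.
- $F$ is *$C$-upper hemicontinuous* if $\langle F(x+s(y-x)),y-x\rangle\in\langle F(x),y-x\rangle+\eta\mathbf b-C$ for all small $s>0$. This is the form in which the notion is used in [7].
- $\varphi$ is *$C$-convex* if $t\varphi(x)+(1-t)\varphi(y)-\varphi(tx+(1-t)y)\in C$.
- $\varphi$ is *$C$-lower semicontinuous* if $\varphi(v)\in\varphi(x)-\eta\mathbf b+C$ for all $v\in K$ close to $x$ in norm.

Our assumptions are the following.

**(A1)** The linear span of $C^*$ has finite dimension $m$, which we call the number of criteria.

**(A2)** $F$ is $C$-monotone and $C$-upper hemicontinuous, $\varphi$ is $C$-convex and $C$-lower semicontinuous, and $\mathbb S\neq\emptyset$.

**(A3)** $G$ is $C$-upper hemicontinuous, $|G(\cdot)|$ is locally bounded on $K$, and for some $p\ge2$,
$$\langle G(x)-G(y),x-y\rangle-\|x-y\|^p\,\mathbf b\in C\quad\text{for all }x,y\in K.$$

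Condition (A1) holds for every such cone in a finite dimensional space $Z$, and it makes $B$ compact in norm. The case $p=2$ of (A3) is the strong $C$-monotonicity of [7]. Local boundedness holds if $G$ is continuous. Under (A1), it also holds if $G$ extends to a $C$-monotone operator on an open set containing $K$, since monotone operators are locally bounded in the interior of their domain [15].

For a nonempty compact convex set $M\subset B$, put
$$g_y(x)=\max_{\mu\in M}\langle G_\mu(x),y-x\rangle,\qquad\Omega_M=\{x\in\mathbb S:g_y(x)\ge0\text{ for all }y\in\mathbb S\}.$$
Then $\Omega_M\subset\Omega_B=\Omega$. The principal case is $M=B$; a singleton $M$ will be useful when $\mathbb S$ is convex. We also put
$$\mathbb S_\lambda=\{x\in K:h_\lambda(x,y)\ge0\text{ for all }y\in K\},$$
and we define the weighted dual gap functions
$$r_\lambda(u)=\sup_{y\in K}\frac{h_\lambda(y,u)}{1+\|y\|}\in[0,+\infty],\qquad r(u)=\inf_{\lambda\in B}r_\lambda(u)\qquad(u\in K).$$
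Under (A2), each $r_\lambda$ is convex and $h_\lambda(x,y)+h_\lambda(y,x)\le0$.

We use Fan's minimax theorem [10] in the following form. If $M$ is compact and convex, $U$ is nonempty and convex, and $\Phi:M\times U\to\mathbb R$ is continuous and affine in the first variable and convex in the second, then $\max_M\inf_U\Phi=\inf_U\max_M\Phi$.

The next lemma is classical; part (a) is Minty's lemma.

**Lemma 2.1.** *Let $A:K\to X^*$ be monotone and upper hemicontinuous, let $f:K\to\mathbb R$ be convex and lower semicontinuous, and put $H(x,y)=\langle Ax,y-x\rangle+f(y)-f(x)$.*

*(a) A point $u\in K$ satisfies $H(u,y)\ge0$ for all $y\in K$ if and only if $H(y,u)\le0$ for all $y\in K$.*

*(b) If $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^p$ on $K$, with $\sigma>0$ and $p\geq 2$, there is exactly one such point.*

*Proof.* (a) Necessity follows from monotonicity. Conversely, let $y_s=u+s(y-u)$. The inequality $H(y_s,u)\le0$ and convexity give $\langle Ay_s,y-u\rangle+f(y)-f(u)\ge0$. Let $s\downarrow0$.

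(b) We have $H(u,y)+H(y,u)\le-\sigma\|u-y\|^p$, which gives uniqueness. Since $f$ has a continuous affine minorant, the same inequality shows that $P(y)=\{u\in K:H(u,y)\ge0\}$ is bounded. The sets $P(y)$ have the KKM property, because $H(u,\cdot)$ is convex and $H(u,u)=0$. By Fan's lemma [11], their weak closures have a common point. This point lies in each of the closed convex sets $\{u\in K:H(y,u)\le0\}$, and (a) applies. $\square$

**Lemma 2.2.** *Suppose that (A1)–(A3) hold.*

*(a) For each $x\in K$ there is $c(x)>0$ such that $h_\nu(x,y)\ge-c(x)(1+\|y-x\|)$ for all $\nu\in B$ and $y\in K$.*

*(b) $\mathbb S=\bigcup_{\lambda\in B}\mathbb S_\lambda$.*

*(c) If $\lambda_n\to\lambda$ in $B$, $u_n\rightharpoonup u$ in $K$, and $\limsup_n h_{\lambda_n}(y,u_n)\le0$ for all $y\in K$, then $u\in\mathbb S_\lambda$. In particular, $u_n\rightharpoonup u$ and $r(u_n)\to0$ imply $u\in\mathbb S$, and $\mathbb S$ is closed.*

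*(d) For each $y\in K$, the function $g_y$ is upper semicontinuous on $K$ in the norm topology.*

*Proof.* (a) Choose $\rho\in(0,1]$ such that $\varphi_\nu(y)\ge\varphi_\nu(x)-1$ whenever $\nu\in B$, $y\in K$ and $\|y-x\|\le\rho$. By convexity, $\varphi_\nu(y)-\varphi_\nu(x)\ge-1-\|y-x\|/\rho$ on $K$. Take $c(x)=|F(x)|+1/\rho$.

(b) A point $x$ belongs to $\mathbb S$ exactly when $\inf_{y\in K}\max_{\lambda\in B}h_\lambda(x,y)\ge0$. Apply the minimax theorem.

(c) For fixed $y$, we have $F_{\lambda_n}(y)\to F_\lambda(y)$ in norm. By Lemma 2.1(a), it therefore suffices to prove
$$\varphi_\lambda(u)\le\ell:=\liminf_n\varphi_{\lambda_n}(u_n).$$
Some care is needed, since $\{\varphi(u_n)\}$ may be unbounded. The function $\max_{\nu\in B}\varphi_\nu$ is finite, convex and lower semicontinuous on $K$. By Baire's theorem, it is bounded above on a relative neighborhood $V$ of some $v\in K$. Put $\psi(\beta)=\varphi_\lambda(u+\beta(v-u))$. For $\alpha,\beta\in(0,1)$, let
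$$v_n=(1-\alpha)\big(u+\beta(v-u)\big)+\alpha u_n.$$
This is a convex combination of $u$ and of a point of $K$ at distance at most $(\alpha/\beta)\|u_n-v\|$ from $v$. Fix $\beta$, and take $\alpha$ so small that the latter point lies in $V$ for all $n$. Together with (a), this gives $\sup_{n,\nu}|\varphi_\nu(v_n)|<\infty$. Since $B$ contains a basis of its finite dimensional span, it follows that $\varphi_{\lambda_n}(v_n)-\varphi_\lambda(v_n)\to0$.

Now $v_n\rightharpoonup u+(1-\alpha)\beta(v-u)$, and $\varphi_\lambda$ is weakly lower semicontinuous. Hence
$$\psi((1-\alpha)\beta)\le\liminf_n\varphi_{\lambda_n}(v_n)\le(1-\alpha)\psi(\beta)+\alpha\ell.$$
The convexity of $\psi$ gives $\psi(\beta)-\psi((1-\alpha)\beta)\le\alpha\beta\,\frac{\psi(1)-\psi(\beta)}{1-\beta}$. Thus $\ell\ge\frac{\psi(\beta)-\beta\psi(1)}{1-\beta}$. Letting $\beta\downarrow0$ and using lower semicontinuity, we obtain $\ell\ge\psi(0)$. The last assertions of (c) follow from the compactness of $B$, since $r=0$ on $\mathbb S$.

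(d) Let $x_n\to x$, and put $y_s=x+s(y-x)$ for $s\in(0,1]$. Monotonicity gives
$$s\langle G_\mu(x_n),y-x_n\rangle+(1-s)\langle G_\mu(x_n),x-x_n\rangle\le\langle G_\mu(y_s),y_s-x_n\rangle.$$
By local boundedness, the second term tends to zero uniformly in $\mu$. Hence $\limsup_n g_y(x_n)\le\max_{\mu\in M}\langle G_\mu(y_s),y-x\rangle$. Let $s\downarrow0$ and use $C$-upper hemicontinuity. $\square$

**Remark 2.1.** We compare these assumptions with those of [7].

(1) Theorem 4.2 of [7] requires a nonzero $\varpi\in C^*$ that is nonnegative outside $-\operatorname{int}C$. Then $\{z:\langle\varpi,z\rangle>0\}\subset C$, so $C^*=\mathbb R_+\varpi$ and $m=1$.

(2) It also requires $\langle G(x),y-x\rangle+\|x-y\|^2\mathbf m\in C$ for a fixed $\mathbf m$ and all $x,y\in K$. Replace $y$ by $x+s(y-x)$, divide by $s$ and let $s\downarrow0$. This gives $\langle G_\mu(x),y-x\rangle\ge0$ for all $x,y\in K$ and $\mu\in B$. Together with strong monotonicity, it forces $K$ to be a singleton. We do not use this condition.

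(3) Theorems 3.3–3.5 of [7] assume that $h(x,y)\notin-\operatorname{int}C$ implies $h(y,x)\in-C$. By Lemma 2.1(a), we then have $\mathbb S=\mathbb S_\lambda$ for every $\lambda\in B$, and this set is convex.

**Definition 2.2.** Let $\delta\in(0,1)$. A finite set $\Lambda\subset M$ is a *$\delta$-grid* of $M$ if it meets $(1-\delta)\lambda+\delta M$ for every $\lambda\in M$.

Under (A1), such grids exist. Indeed, if $M$ contains a ball of radius $\rho$ in its affine hull, then every finite $\delta\rho$-dense subset of $M$ is a $\delta$-grid.

## 3. AN EXISTENCE CRITERION FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES

In this section, we reduce (2.2) to a family of one level scalar problems. For $\lambda,\mu\in B$, $x\in K$, $t\in(0,1]$ and $\varepsilon\in(0,1)$, the *auxiliary problem* $\mathcal P(\lambda,\mu,x,t,\varepsilon)$ is to find $u\in K$ such that, with $z=x+t(u-x)$,
$$h_\lambda(u,y)+\varepsilon\langle G_\mu(z),y-u\rangle\ge-\varepsilon^2(1+\|y-u\|)\quad\text{for all }y\in K.\tag{3.1}$$
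By Lemma 2.1(b), it is solvable even with right-hand side zero. Thus (3.1) allows an inexact solution of a uniquely solvable monotone problem. For $t=1$, it does not depend on $x$. Note that the two levels carry independent weights.

Fix a nonempty compact convex set $M\subset B$ and a sequence $\{\varepsilon_n\}\subset(0,1)$ tending to zero. Let $\Lambda_n$ and $M_n$ be $\varepsilon_n^2$-grids of $B$ and $M$, respectively, and put $\theta=2^{1-p}$.

For each $(\lambda,\mu)\in\Lambda_n\times M_n$, choose a solution of (3.1) with $t=1$ and $\varepsilon=\varepsilon_n$. These points form the finite set $Q_n$ of *candidates*.

For each $x\in Q_n$, $(\lambda,\mu)\in\Lambda_n\times M_n$ and $t\in\{2^{-1},\dots,2^{-n}\}$, choose a solution $u$ of $\mathcal P(\lambda,\mu,x,t,\varepsilon_n)$. With $z=x+t(u-x)$, put
$$q_n(x,\lambda,\mu,t)=\langle G_\mu(z),x-z\rangle+\theta\|x-z\|^p.$$
Finally, define
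$$\Gamma_n(x)=\max\Big\{0,\ \max_{\lambda,t}\ \min_{\mu}\ t\,q_n(x,\lambda,\mu,t)\Big\},\qquad\gamma_n=\min_{x\in Q_n}\Gamma_n(x).\tag{3.2}$$
The results below hold for all these choices.

**Lemma 3.1.** *Suppose that (A1)–(A3) hold, and let $y\in\mathbb S$. There are $c_y>0$ and $\lambda_n\in\Lambda_n$ such that, for all $\mu,x,t$, every solution $u$ of $\mathcal P(\lambda_n,\mu,x,t,\varepsilon_n)$ satisfies*
$$\langle G_\mu(z),z-y^t\rangle\le c_y\varepsilon_n(1+\|z-y^t\|),\qquad\text{where }y^t=x+t(y-x).\tag{3.3}$$

*Proof.* Let $y\in\mathbb S_\lambda$, and choose $\lambda_n=(1-\varepsilon_n^2)\lambda+\varepsilon_n^2\nu_n\in\Lambda_n$ with $\nu_n\in B$. By monotonicity and Lemma 2.2(a),
$$h_{\lambda_n}(u,y)\le-h_{\lambda_n}(y,u)\le\varepsilon_n^2c(y)(1+\|u-y\|).$$
Hence (3.1) gives $\langle G_\mu(z),u-y\rangle\le(1+c(y))\varepsilon_n(1+\|u-y\|)$. Multiply by $t$ and use $z-y^t=t(u-y)$. $\square$

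**Theorem 3.1.** *Suppose that (A1)–(A3) hold. Let $a_n\in Q_n$ for $n$ in an infinite set of indices, and suppose that $\Gamma_n(a_n)\to0$. Then a subsequence of $\{a_n\}$ converges strongly to a point of $\Omega_M$.*

*Proof.* **Step 1.** We derive a basic inequality and show that $\{a_n\}$ is bounded. Fix $y\in\mathbb S$, $s\in(0,1]$ and $t=2^{-k}\le s/2$. Write $y_n^s=a_n+s(y-a_n)$, and take $\lambda_n$ from Lemma 3.1. For $n\ge k$, (3.2) provides $\mu_n\in M_n$ such that the corresponding point $z_n$ satisfies (3.3) and
$$\langle G_{\mu_n}(z_n),a_n-z_n\rangle\le\Gamma_n(a_n)/t-\theta\|a_n-z_n\|^p.$$
Put $\alpha_n=\|z_n-y_n^s\|$ and $\beta_n=\|z_n-a_n\|$. Since $y_n^t$ lies between $a_n$ and $y_n^s$, we have $\|z_n-y_n^t\|\le\alpha_n+\beta_n$. Apply $G_{\mu_n}(z_n)$ to the identity
$$z_n-y_n^s=\frac st(z_n-y_n^t)+\Big(\frac st-1\Big)(a_n-z_n),$$
and use (A3) on the left. We obtain
$$\alpha_n^p+\langle G_{\mu_n}(y_n^s),z_n-y_n^s\rangle+\Big(\frac st-1\Big)\theta\beta_n^p\le\frac{c_y\varepsilon_n}{t}(1+\alpha_n+\beta_n)+\frac{\Gamma_n(a_n)}{t^2}.\tag{3.4}$$
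For $s=1$ and $t=1/2$, we have $y_n^s=y$, and (3.4) bounds $\alpha_n$ and $\beta_n$. Since $\|a_n-y\|\le\alpha_n+\beta_n$, the sequence $\{a_n\}$ is bounded.

**Step 2.** Let $y\in\mathbb S$ and $s\in(0,1]$ be such that $L:=\sup_n|G(y_n^s)|<\infty$. We claim that
$$\limsup_n\Big[\|a_n-y_n^s\|^p+\min_{\mu\in M}\langle G_\mu(y_n^s),a_n-y_n^s\rangle\Big]\le0.\tag{3.5}$$
For fixed $t$, (3.4) again bounds $\alpha_n$ and $\beta_n$, so its right-hand side tends to zero. Therefore (3.5) holds with $z_n-y_n^s$ in place of $a_n-y_n^s$, and
$$\limsup_n\beta_n^p\le\frac{\sup_{\alpha\ge0}(L\alpha-\alpha^p)}{(s/t-1)\theta}.$$
This bound tends to zero as $t\downarrow0$. The functions $v\mapsto\|v\|^p+\min_{\mu\in M}\langle G_\mu(y_n^s),v\rangle$ are Lipschitz on bounded sets, uniformly in $n$. This proves (3.5).

**Step 3.** We extract a strongly convergent subsequence. Let $(\lambda_n',\mu_n')$ be weights that produced the candidate $a_n$. Passing to a subsequence, we may assume that $a_n\rightharpoonup\bar x$ and that $\{\lambda_n'\}$ converges. For every $y\in K$, (3.1) and monotonicity give
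$$h_{\lambda_n'}(y,a_n)\le\varepsilon_n\langle G_{\mu_n'}(y),y-a_n\rangle+\varepsilon_n^2(1+\|y-a_n\|)\to0.$$
By Lemma 2.2(c), $\bar x\in\mathbb S$. Apply (3.5) with $y=\bar x$ and $s=1$. The set $\{G_\mu(\bar x):\mu\in M\}$ is compact in norm, so the second term in (3.5) tends to zero. Hence $\|a_n-\bar x\|\to0$.

**Step 4.** We show that $\bar x\in\Omega_M$. Let $y\in\mathbb S$ and $s\in(0,1)$. Now $y_n^s\to\bar x+s(y-\bar x)$, so $|G(y_n^s)|$ is bounded. Since $a_n-y_n^s=-\frac{s}{1-s}(y-y_n^s)$, (3.5) gives $\liminf_n g_y(y_n^s)\ge0$. By Lemma 2.2(d), $g_y(\bar x+s(y-\bar x))\ge0$. Letting $s\downarrow0$ and using that lemma again, we obtain $g_y(\bar x)\ge0$. $\square$

We next prove a converse. Its quantitative part uses the following condition on the lower level.

**(E)** There is $N\ge1$ such that, for all large $R$, the relations $u\in K$, $\|u\|\le R$ and $r(u)\le R^{-N}$ imply $\operatorname{dist}(u,\mathbb S)\le1/R$.

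**Theorem 3.2.** *Suppose that (A1)–(A3) hold, and let $x^*\in\Omega_M$. There is a sequence $\kappa_n(x^*)\to0$, depending only on $x^*$, the data, $M$ and $\{\varepsilon_n\}$, such that for all large $n$ some $a_n\in Q_n$ satisfies*
$$\|a_n-x^*\|+\Gamma_n(a_n)\le\kappa_n(x^*).$$
*If (E) holds, one can take $\kappa_n(x^*)=O\big(\varepsilon_n^{1/(p(N+2))}\big)$.*

*Proof.* Choose $\rho\in(0,1]$ and $L\ge1$ such that $|G(y)|\le L$ for all $y\in K$ with $\|y-x^*\|\le2\rho$. Below, the constants $c$, $c_0$ and $D$ depend only on $x^*$ and the data, and $c$ may change from line to line.

**Step 1.** We bound the solutions of (3.1) in two situations.

(I) Take $\lambda_n$ from Lemma 3.1 for $y=x^*$. Let $u$ be a candidate with weights $(\lambda_n,\mu)$, regarded as a solution of (3.1) with $x=x^*$ and $t=1$. By (3.3) and (A3),
$$\|u-x^*\|^p\le\langle G_\mu(x^*),x^*-u\rangle+c\varepsilon_n(1+\|u-x^*\|).\tag{3.6}$$
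Thus $\|u-x^*\|\le c$, and then (3.3) gives $\langle G_\mu(u),u-x^*\rangle\le c$.

(II) Let $\|x-x^*\|\le\rho$, let $u$ solve (3.1), and suppose that $q:=\langle G_\mu(z),x-z\rangle+\theta\|x-z\|^p$ is positive. Since $\theta\le1/2$, (A3) gives $0<q\le L\|x-z\|-\frac12\|x-z\|^p$. Therefore
$$\|z-x\|\le2L,\qquad q\le2L^2,\qquad\langle G_\mu(z),z-x\rangle\le(2L)^p.\tag{3.7}$$

Consequently, there is a constant $D$ such that in both situations $\|z-x\|\le D$ and $\langle G_\mu(z),z-x\rangle\le D$.

**Step 2.** We show that, in both situations, the solution $u$ of (3.1) satisfies
$$\|u\|\le c_0/t,\qquad r_\lambda(u)\le c_0\varepsilon/t.\tag{3.8}$$
The first bound follows from $u=x+(z-x)/t$. For $y\in K$, put $s=\rho/(1+\|y-x\|)$ and $y^s=x+s(y-x)$. Then $|G(y^s)|\le L$, and monotonicity gives
$$s\langle G_\mu(z),y-x\rangle\le\langle G_\mu(y^s),y^s-z\rangle+\langle G_\mu(z),z-x\rangle\le L(1+D)+D.$$
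Also $\langle G_\mu(z),x-u\rangle\le t^{-1}\langle G_\mu(x),x-z\rangle\le LD/t$. Hence, by (3.1),
$$h_\lambda(y,u)\le\varepsilon\langle G_\mu(z),y-u\rangle+\varepsilon^2(1+\|y-u\|)\le\frac{c_0\varepsilon}{t}(1+\|y\|),$$
which proves (3.8).

**Step 3.** We select the upper level weights. For $\eta,R>0$, let $\omega(\eta,R)$ be the supremum of $0$ and of the numbers
$$\min_{\mu\in M}\langle G_\mu(x^*),x^*-u\rangle,\qquad u\in K,\quad\|u\|\le R,\quad r(u)\le\eta.$$
The function $\omega$ is nondecreasing in both variables. The displayed minimum is weakly sequentially continuous in $u$, and it is nonpositive on $\mathbb S$. By reflexivity and Lemma 2.2(c), $\omega(\eta,R)\to0$ as $\eta\downarrow0$, for each fixed $R$. Thus
$$\omega_n:=\varepsilon_n+\inf_{0<t\le1}\big[t+\omega(c_0\varepsilon_n/t,\,c_0/t)\big]\to0.$$

For $\lambda\in B$ and $t\in(0,1]$, let $U$ be the set of points of $K$ satisfying (3.8) with $\varepsilon=\varepsilon_n$. This set is convex. If it is nonempty, the minimax theorem gives $\bar\mu\in M$ such that $\langle G_{\bar\mu}(x^*),x^*-u\rangle\le\omega(c_0\varepsilon_n/t,c_0/t)$ on $U$. Choose $\mu\in M_n$ in $(1-\varepsilon_n^2)\bar\mu+\varepsilon_n^2M$. Then
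$$t\langle G_\mu(x^*),x^*-u\rangle\le\omega(c_0\varepsilon_n/t,\,c_0/t)+c\varepsilon_n^2\quad\text{for all }u\in U.\tag{3.9}$$
If $U$ is empty, every $\mu\in M_n$ satisfies (3.9).

**Step 4.** We construct $a_n$ and estimate $\Gamma_n(a_n)$. Take $\mu$ from (3.9) for $\lambda=\lambda_n$ and $t=1$, and let $a_n$ be the candidate with these weights. By (3.6), (3.8) and (3.9),
$$d_n:=\|a_n-x^*\|\le c\,\omega_n^{1/p}.$$

Let $n$ be so large that $d_n\le\rho$ and $\omega_n\le1$. Fix $\lambda$ and $t$ in (3.2), and take the corresponding $\mu$ from (3.9). Suppose that $q=q_n(a_n,\lambda,\mu,t)$ is positive. We are then in situation (II), with $x=a_n$. Put $s=\rho/(2L)\le1/2$ and $v=a_n+s(z-a_n)$. By (3.7), $|G(v)|\le L$. By (A3),
$$\langle G_\mu(z)-G_\mu(v),z-a_n\rangle\ge(1-s)^{p-1}\|z-a_n\|^p\ge\theta\|z-a_n\|^p.$$
Using monotonicity and $x^*-v=(1-st)(x^*-a_n)+st(x^*-u)$, we deduce
$$sq\le\langle G_\mu(v),a_n-v\rangle\le\langle G_\mu(x^*),x^*-v\rangle+Ld_n\le st\langle G_\mu(x^*),x^*-u\rangle+2Ld_n.$$
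Together with (3.7)–(3.9), this yields
$$tq\le\min\big\{2L^2t,\ \omega(c_0\varepsilon_n/t,\,c_0/t)+c(\varepsilon_n+d_n)\big\}.$$
The same inequality is trivial if $q\le0$. For any $t_0\in(0,1]$, use the first bound when $t\le t_0$ and the second when $t>t_0$. Taking the infimum over $t_0$, we obtain $\Gamma_n(a_n)\le c(\omega_n+d_n)$. Thus $\kappa_n(x^*)=c\,\omega_n^{1/p}$ has the required property.

Finally, (E) gives $\omega(R^{-N},R)\le L/R$ for large $R$. Take $t=\varepsilon_n^{1/(N+2)}$ and $R=c_0/t$. For large $n$, we have $c_0\varepsilon_n/t=c_0t^{N+1}\le R^{-N}$. Hence $\omega_n=O(\varepsilon_n^{1/(N+2)})$. $\square$

**Theorem 3.3.** *Suppose that (A1)–(A3) hold. Then $\Omega_M$ is compact in norm, and it is nonempty if and only if $\gamma_n\to0$. In particular, for $M=B$, problem (2.2) is solvable if and only if $\gamma_n\to0$.*

*Proof.* The equivalence follows from Theorems 3.1 and 3.2. Let $\{x^k\}\subset\Omega_M$. Theorem 3.2 provides increasing indices $n_k$ and points $a_{n_k}\in Q_{n_k}$ with $\|a_{n_k}-x^k\|+\Gamma_{n_k}(a_{n_k})\le1/k$. By Theorem 3.1, a subsequence of $\{x^k\}$ converges to a point of $\Omega_M$. $\square$

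**Example 3.1.** Let $X=Z=\mathbb R^2$, $C=\mathbb R^2_+$ and $K=[0,\ell]^2$ with $\ell\ge4$. Let $\varphi=0$ and $\langle F(x),v\rangle=(v_2,v_1)$, and let the components of $G$ be
$$G_1(x)=x-(1,4),\qquad G_2(x)=x-(4,1).$$
Conditions (A1)–(A3) hold, and $\mathbb S=\{x\in K:x_1x_2=0\}$ is not convex. For $x=(s,0)$ and $y=(0,t)$,
$$\langle G(x),y-x\rangle=\big(s(1-s)-4t,\ s(4-s)-t\big).$$
The second entry is at least the first. Thus these points $y$ impose on $x$ exactly the condition $s(4-s)\ge\ell$. For $x=(2,0)$ and $y=(t,0)$, we have $\langle G(x),y-x\rangle=(t-2)(1,-2)\notin-\operatorname{int}C$. By symmetry, $\Omega=\{(2,0),(0,2)\}$ if $\ell=4$, and $\Omega=\emptyset$ if $\ell>4$. Hence solvability does not follow from (A1)–(A3).

## 4. THE AUXILIARY PRINCIPLE AND STRONG CONVERGENCE

We now use $\Gamma_n$ to select iterates. Since $\Omega$ may be disconnected, minimizers of $\Gamma_n$ may jump between distant solutions. We therefore accept near minimizers, as is done for epi-convergent functions in [16, Theorem 7.31]. We also keep reference points $w_{n,j}$ which move only when forced to, in the manner of finite injury arguments in computability theory.

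**Algorithm 4.1.** Take $M$, $\{\varepsilon_n\}$ and the grids as in Section 3, and take $\tau_n\ge0$ with $\tau_n\to0$. Set $n:=1$.

STEP 1: Compute $Q_n$, $\Gamma_n$ and $\gamma_n$ from the auxiliary problems (3.1), and put
$$A_n=\{x\in Q_n:\Gamma_n(x)\le\gamma_n+\tau_n\}.$$

STEP 2: Let $k_n$ be the smallest $j\in\{1,\dots,n-1\}$ with $\operatorname{dist}(w_{n-1,j},A_n)>2^{-j}$. If there is none, let $k_n=n$. If $k_n=1$, choose any $x_n\in A_n$. Otherwise, choose a point $x_n\in A_n$ nearest to $w_{n-1,k_n-1}$.

STEP 3: Put $w_{n,j}=w_{n-1,j}$ for $j<k_n$, and $w_{n,j}=x_n$ for $k_n\le j\le n$. Increase $n$ by one and return to Step 1.

**Theorem 4.1.** *Suppose that (A1)–(A3) hold and that $\Omega_M\neq\emptyset$. For $M=B$, the latter condition means only that (2.2) has a solution. Then Algorithm 4.1 has the following properties.*

*(a) $\max_{x\in A_n}\operatorname{dist}(x,\Omega_M)\to0$. Hence $\{x_n\}$ is relatively compact in norm, and all its cluster points solve (2.2). If $\Omega_M$ is a singleton, $\{x_n\}$ converges strongly to its element.*

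*(b) There is a sequence $\kappa_n\to0$, depending only on the data, $M$ and $\{\varepsilon_n\}$, with the following property. If $\tau_n\ge\kappa_n$ for all large $n$, then $A_n\to\Omega_M$ in the Hausdorff metric, and $\{x_n\}$ converges strongly to a solution of (2.2).*

*(c) If (E) holds, the conclusions of (b) hold for $\tau_n=1/\log(1/\varepsilon_n)$.*

*Proof.* **Step 1.** For any choice of $a_n\in A_n$, Theorem 3.3 gives $\Gamma_n(a_n)\le\gamma_n+\tau_n\to0$. By Theorem 3.1, every subsequence of $\{a_n\}$ has a further subsequence converging strongly to a point of $\Omega_M$. This proves (a).

**Step 2.** We prove Hausdorff convergence in (b) and (c). Let $\{x^i\}$ be a dense sequence in the compact set $\Omega_M$, and put
$$\kappa_n=\sum_{i\ge1}\min\{\kappa_n(x^i),2^{-i}\}.$$
Then $\kappa_n\to0$, and for each $i$ we have $\kappa_n\ge\kappa_n(x^i)$ for large $n$. Thus, in case (b), $\tau_n\ge\kappa_n(x^i)$ for large $n$. The same is true in case (c), because $\kappa_n(x^i)$ is then bounded by a multiple of a positive power of $\varepsilon_n$.

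The candidates provided by Theorem 3.2 for $x^i$ therefore belong to $A_n$ for large $n$. Hence $\operatorname{dist}(x^i,A_n)\to0$ for each $i$. By density and compactness, $\max_{x\in\Omega_M}\operatorname{dist}(x,A_n)\to0$. With (a), this gives Hausdorff convergence.

**Step 3.** We show that $k_n\to\infty$. Suppose instead that $k=\liminf_n k_n$ is finite. Choose $n_0>k$ such that, for all $n,l\ge n_0$, we have $k_n\ge k$ and the Hausdorff distance between $A_n$ and $A_l$ is at most $2^{-k}$. Let $l>n\ge n_0$ be two consecutive indices with $k_n=k_l=k$. Then $w_{l-1,k}=w_{n,k}=x_n\in A_n$. It follows that $\operatorname{dist}(w_{l-1,k},A_l)\le2^{-k}$, which contradicts $k_l=k<l$.

**Step 4.** By induction on $n$, the algorithm gives $\|w_{n,j+1}-w_{n,j}\|\le2^{-j}$ for $1\le j<n$. Since $x_n=w_{n,n}$, we obtain $\|x_n-w_{n,j}\|\le2^{1-j}$. By Step 3, for each $j$ the point $w_{n,j}$ is independent of $n$ for large $n$. Hence $\{x_n\}$ is a Cauchy sequence, and by (a) its limit lies in $\Omega_M$. $\square$

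**Corollary 4.1.** *Suppose that (A1)–(A3) hold and that $\mathbb S$ is convex. Take $M=\{\mu\}$ with any $\mu\in B$, and any nonnegative $\tau_n\to0$. Then (2.2) is solvable, and $\{x_n\}$ converges strongly to a solution.*

*Proof.* The set $\mathbb S$ is closed by Lemma 2.2(c). Lemma 2.1(b), applied to $G_\mu$ on $\mathbb S$, shows that $\Omega_M$ is a singleton. Apply Theorem 4.1(a). $\square$

By Remark 2.1(3), the convexity required here follows from the pseudomonotonicity condition of [7].

**Corollary 4.2.** *Suppose that (A1)–(A3) hold and that (2.2) is solvable. Take $M=B$ and $\tau_n=1/\log(1/\varepsilon_n)$. Then $A_n\to\Omega$ in the Hausdorff metric, and $\{x_n\}$ converges strongly to a solution, in each of the following cases:*

*(i) there is $\mathbf a\in\operatorname{int}C$ such that $\langle F(x)-F(y),x-y\rangle-\|x-y\|^2\mathbf a\in C$ for all $x,y\in K$;*

*(ii) $X$ and $Z$ are Euclidean spaces, and $K$, $C$, $F$ and $\varphi$ are semialgebraic.*

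*Proof.* It suffices to verify (E).

(i) Let $\sigma=\min_{\lambda\in B}\langle\lambda,\mathbf a\rangle>0$. Each $\mathbb S_\lambda$ is a singleton $\{x_\lambda\}$. For a fixed $v\in K$, we have
$$\sigma\|x_\lambda-v\|^2\le-h_\lambda(v,x_\lambda)\le c(v)(1+\|x_\lambda-v\|),$$
so $\mathbb S$ is bounded. Given $u\in K$, let $y=(u+x_\lambda)/2$. The convex function $h_\lambda(y,\cdot)$ vanishes at $y$. Therefore
$$h_\lambda(y,u)\ge-h_\lambda(y,x_\lambda)\ge\frac\sigma4\|u-x_\lambda\|^2.$$
It follows that $\operatorname{dist}(u,\mathbb S)^2\le c(1+\|u\|)\,r(u)$ for a constant $c$. Thus (E) holds with $N=4$.

(ii) For $R\ge1$, put
$$\eta(R)=\inf\big(\{1\}\cup\{r(u):u\in K,\ \|u\|\le R,\ \operatorname{dist}(u,\mathbb S)\ge1/R\}\big).$$
This function is positive, by compactness and Lemma 2.2(c). It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is bounded near infinity by a power of the variable [1, Section 2.6]. Hence, for some $N$, we have $1/\eta(R)<R^N$ for all large $R$. This gives (E). $\square$

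**Example 4.1.** Consider Example 3.1 with $\ell=4$. By Corollary 4.2(ii), Algorithm 4.1 converges to $(2,0)$ or $(0,2)$. The method of [7], with parameters $\rho=\rho_{n+1}$ and $\varepsilon=\varepsilon_{n+1}$, passes from $x$ to any $x^+\in K$ such that
$$\rho\langle F(x^+)+\varepsilon G(x^+),y-x^+\rangle+\langle T(y-x^+),x^+-x\rangle\notin-\operatorname{int}C\quad\text{for all }y\in K.$$
Let both components of $T$ be the identity. Let $\varepsilon_n\to0$ and $\inf_n\rho_n\varepsilon_n>0$, as required in [7, Theorem 4.2].

If $a=x_1^+>0$, the choice $y=(0,x_2^+)$ shows that the numbers
$$\rho\varepsilon(a-1)+a-x_1,\qquad\rho\big(1+\varepsilon(a-4)\big)+a-x_1$$
are not both positive. For $\varepsilon\le1/3$, the second is at least the first, so the first is nonpositive. In all cases, therefore,
$$\max\{x_1^+-1,0\}\le\frac{\max\{x_1-1,0\}}{1+\rho\varepsilon}.$$
The second coordinate behaves in the same way. Thus, for every run of that method, all cluster points lie in $[0,1]^2$, at distance at least $1$ from $\Omega$.

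**Remark 4.1.** For $m=1$, the set $Q_n$ is a singleton, and Algorithm 4.1 reduces to the classical regularization method [4]. In general, the grids can be chosen so that the $n$-th iteration requires $O(n\varepsilon_n^{-8(m-1)})$ scalar auxiliary problems. This is exponential in the number of criteria, and we make no claim of practical efficiency.

## 5. SHARPNESS OF THE CONVERGENCE THEOREM

We show that the sequence $\{\kappa_n\}$ in Theorem 4.1(b) cannot be chosen independently of the problem, and that (A1) cannot simply be deleted. Neither limitation is specific to our algorithm.

Let $X$ be a Hilbert space and $F=0$, and suppose that all the data except $\varphi$ are known. A *black-box method* is a deterministic rule which, at stage $n$, makes one query depending on the previous answers and then outputs $x_n\in X$. Two kinds of query are allowed.

- **(Q1)** Given $w\in K$, the answer is the germ of $\varphi$ at $w$. This includes the value and all local derivative information.
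- **(Q2)** Given $\lambda\in B$ and a continuous strongly monotone $A:K\to X$, the answer is the point $u\in K$ satisfying $\langle Au,y-u\rangle+\varphi_\lambda(y)-\varphi_\lambda(u)\ge0$ for all $y\in K$.

A procedure making finitely many queries per iteration has this form once its outputs are repeated. For the operators $G$ below with $m=2$, this includes Algorithm 4.1 with exact auxiliary solutions and fixed rules for breaking ties.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [14]. For scalar bilevel optimization, Zhang, Chen, Xu and Zhang [20] proved a related obstruction for zero-respecting methods and a prescribed finite number of iterations. The statements below concern the entire sequence.

**Theorem 5.1.** *In each of the following settings there are a bounded set $K$ and an affine operator $G$ satisfying (A3) with $p=2$ such that, for $F=0$ and every black-box method, some Lipschitz $C$-convex function $\varphi$ has the stated property.*

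*(a) $X=\mathbb R^3$, $Z=\mathbb R^2$ and $C=\mathbb R^2_+$. Problem (2.2) is solvable, but $\{x_n\}$ does not converge to a solution.*

*(b) $X=\ell_2\times\mathbb R$, $Z=\ell_\infty$ and $C$ is the nonnegative cone. The set $\mathbb S$ is convex and (2.2) has exactly one solution, but $\operatorname{dist}(x_n,\Omega)\not\to0$.*

*Proof.* **Step 1.** We describe a construction common to both parts. Let $X=Y\times\mathbb R$ and $K=K_0\times[0,1]$, where $K_0$ is a bounded closed convex subset of a Hilbert space $Y$ containing $0$ and given vectors $v_j$, $j\in J$. Let $Z=\ell_\infty(J)$, ordered by its nonnegative cone.

We maintain numbers $s_j\in[0,1]$, a nondegenerate closed interval $I$, the sets $E_j=[0,s_jv_j]\times I$, and convex $1$-Lipschitz functions $f_j$ on $K$. They satisfy $f_j=0$ on $E_j$ and $f_j\ge\delta_0\operatorname{dist}(\cdot,E_j)$, for some $\delta_0>0$ independent of $j$. We also maintain finitely many closed *protected* balls, whose projections on the last coordinate are disjoint from $I$. Initially $I=[0,1]$, $f_j=\operatorname{dist}(\cdot,E_j)$, and there are no protected balls.

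A *cut* shrinks $I$, possibly decreases some of the $s_j$, and replaces each $f_j$ by
$$\max\{f_j,\ \delta\operatorname{dist}(\cdot,E_j)\},$$
with the new sets $E_j$. Before the cut, $\inf_jf_j$ is bounded away from zero on the parts of $K$ lying in protected balls. We take $\delta\in(0,1]$ so small that no function changes there.

To answer (Q1), make a cut that at least halves $I$ and excludes the last coordinate of $w$. Protect a small ball around $w$ and return the current germ of $f=(f_j)$.

To answer (Q2), let $u$ be the solution for the current $f$. Make a cut that at least halves $I$ and excludes the last coordinate of $u$. The function $f_\lambda$ changes uniformly by $O(\delta)$. Adding the two variational inequalities shows that the new solution $u'$ satisfies $\|u'-u\|^2=O(\delta)$. For small $\delta$, the last coordinate of $u'$ is therefore outside $I$. Protect a small ball around $u'$ and return $u'$.

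Further cuts will be specified below. In the limit, $I$ shrinks to a point $\iota$, each $s_j$ decreases to some $\bar s_j$, and $f_j$ increases to a convex $1$-Lipschitz function $\varphi_j\geq 0$ with zero set $[0,\bar s_jv_j]\times\{\iota\}$. The map $\varphi=(\varphi_j)$ is Lipschitz and $C$-convex.

All the answers are correct for $\varphi$. For (Q1), this is immediate. For (Q2), the point $u'$ is a local minimizer, and hence a global minimizer, of the convex function $\langle Au',\cdot\rangle+\varphi_\lambda$ on $K$. Finally, since $\varphi(0,\iota)=0$,
$$\mathbb S=\{x\in K:\inf_j\varphi_j(x)=0\}\subset K_0\times\{\iota\}.\tag{5.1}$$

**Step 2.** We prove (a). Take $K_0=[0,1]^2$, $J=\{1,2\}$, and let $v_1,v_2$ be the coordinate vectors. For $\xi\in K$, define the components of $G$ by
$$G_1(\xi)=(\xi_1+\xi_2-4,\ \xi_1+2\xi_2-4,\ \xi_3),\qquad G_2(\xi)=(2\xi_1+\xi_2-4,\ \xi_1+\xi_2-4,\ \xi_3).$$
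Then (A3) holds with $\mathbf b=(1/3,1/3)$. We shall keep $s_j>1/2$. By (5.1), $\mathbb S$ is the union of the two segments joining $(0,\iota)$ to the points $\xi^j=(\bar s_jv_j,\iota)$.

The first two coordinates of $G_1$ and $G_2$ are negative on $K$. Testing a point of either segment against its endpoint shows that $\Omega\subset\{\xi^1,\xi^2\}$. Each endpoint passes the tests from its own segment. For $y=(0,s,\iota)$,
$$\langle G(\xi^1),y-\xi^1\rangle=\big((4-\bar s_1)(\bar s_1-s),\ (4-\bar s_1)(\bar s_1-s)-\bar s_1^{\,2}\big).$$
Thus $\xi^1\in\Omega$ exactly when $\bar s_1\ge\bar s_2$. By symmetry, $\xi^2\in\Omega$ exactly when $\bar s_2\ge\bar s_1$. In particular, $\Omega\ne\emptyset$.

Start with $s_1=1$ and $s_2=3/4$, and call the index with the larger $s_j$ the *leader*. After an output $x_n$, check whether its coordinate with the leader's index $j$ exceeds its coordinate with index $3-j$ by more than $1/4$. If so, make a cut that lowers $s_j$ to the midpoint of $1/2$ and $s_{3-j}$. This changes the leader.

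If the leader changes infinitely often, the difference of the first two coordinates of $x_n$ is infinitely often above $1/4$ and infinitely often below $-1/4$. Then $\{x_n\}$ diverges. Otherwise, $\Omega=\{\xi^j\}$ for the final leader $j$. The corresponding difference of coordinates is at least $1/2$ at $\xi^j$, but is eventually at most $1/4$ at $x_n$. This proves (a).

**Step 3.** We prove (b). Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, let $K_0$ be the closed ball of radius $2$ centered at $0$, and put $v_j=e_0+e_j$ for $j\ge1$. Let every component of $G(\xi)$ be $\xi-(2e_0,0)$. Then (A3) holds with $\mathbf b=(1,1,\dots)$.

Start with all $s_j=1$, and call the index $1$ *active*. After the output $x_n$, if the $\ell_2$-component of $x_n$ has norm greater than $1$, make $n+1$ the active index. In either case, make a cut that sets $s_i=0$ for every nonactive $i\le n$.

If $t_iv_i\to y$ in norm along indices $i\to\infty$, then
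$$t_i=\langle t_iv_i-y,e_i\rangle+\langle y,e_i\rangle\to0,$$
so $y=0$. Since $\varphi_i(y,\iota)\ge\operatorname{dist}(y,[0,v_i])$, (5.1) gives $\mathbb S=\bigcup_i[0,\bar s_iv_i]\times\{\iota\}$.

If the active index changes infinitely often, all $\bar s_i$ vanish and $\mathbb S=\Omega=\{(0,\iota)\}$. In this case $\operatorname{dist}(x_n,\Omega)>1$ infinitely often. Otherwise, let $j$ be the final active index. Then $\mathbb S=[0,v_j]\times\{\iota\}$, and $\Omega$ consists of the projection of $(2e_0,0)$ on this segment, which is $(v_j,\iota)$. In this case $\operatorname{dist}(x_n,\Omega)\ge\sqrt2-1$ for all large $n$. This proves (b). $\square$

## REFERENCES

[1] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[2] H. Bonnel, J. Morgan, Semivectorial bilevel optimization problem: Penalty approach, J. Optim. Theory Appl. 131 (2006), 365-382.

[3] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics, arXiv:2505.14389.

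[4] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Natl. Acad. Sci. USA 56 (1966), 1080-1086.

[5] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization, SIAM J. Optim. 15 (2005), 555-572.

[6] O. Chadli, Q.H. Ansari, S. Al-Homidan, Existence of solutions and algorithms for bilevel vector equilibrium problems: An auxiliary principle technique, J. Optim. Theory Appl. 172 (2017), 726-758.

[7] O. Chadli, R.N. Mohapatra, On the existence and approximation of solutions for bilevel vector variational inequalities in Banach spaces, 2020.

[8] G. Cohen, Auxiliary problem principle extended to variational inequalities, J. Optim. Theory Appl. 59 (1988), 325-333.

[9] D. Cortild, M. Marschner, M. Staudigl, Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772.

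[10] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953), 42-47.

[11] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961), 305-310.

[12] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems. In: R.W. Cottle, F. Giannessi, J.-L. Lions (eds.), Variational Inequalities and Complementarity Problems, Wiley, New York, 1980.

[13] G.M. Lee, D.S. Kim, B.S. Lee, N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998), 745-765.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969), 397-407.

[16] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[17] A. Roy, G. So, Y.-A. Ma, Optimization on Pareto sets: On a theory of multi-objective optimization, arXiv:2308.02145.

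[18] T.N. Thang, D.M. Hoang, N.V. Dung, A neurodynamic approach for a class of pseudoconvex semivectorial bilevel optimization problems, arXiv:2304.10898.

[19] Y. Yamamoto, Optimization over the efficient set: Overview, J. Global Optim. 22 (2002), 285-317.

[20] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
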